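# Berry–Esseen bounds and null limits for the tail dependograph

Claude

*Autonomous unpublished manuscript*

**Abstract** The edges of the tail dependograph are weighted by variances from the Hoeffding–Sobol decomposition of the stable tail dependence function. We study their rank-based estimators, centered at the pre-asymptotic coefficients, when the input measure has densities of bounded variation. For every copula and every threshold, we prove a linearization and, if its variance is positive, Berry–Esseen bounds with and without jackknife studentization. For a positive coefficient, the error is $O(k^{-1/2})$ under the first-order condition alone, provided that the input densities are positive at zero and the components concerned are not completely tail dependent. For a null coefficient, we show that the known limit is a constant. Under a non-concentration condition, the estimator is then asymptotically normal if and only if the expected number $m_n$ of joint exceedances diverges. The error is $O(m_n^{-1/2})$, an order attained under independence. If $m_n$ and the law of the joint exceedances converge, the limit is a quadratic Poisson functional.

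**Keywords** Asymptotic independence · Berry–Esseen bound · Hoeffding–Sobol decomposition · Jackknife · Tail dependency graph

**Mathematics Subject Classification** 62G32 · 62G20 · 60F05

## 1 Introduction

Two questions meet in this paper: how to rank the asymptotic dependence between the components of a random vector, and how much confidence the estimated weights deserve. Mercadier and Roustant (2019) answered the first by applying global sensitivity analysis to the stable tail dependence function $\ell$. They obtained the *tail superset importance coefficients*, which weight the edges of the *tail dependograph*. Integral representations and sharp upper bounds were later given by Mercadier and Ressel (2021).

The main inferential result of Mercadier and Roustant (2019; Corollary 2 and Proposition 3) concerns the estimator built on the $k$ largest of $n$ observations. It requires a second-order condition, a restriction on the growth of $k$, and continuous partial derivatives of $\ell$. It gives a Gaussian limit at rate $\sqrt k$. When the coefficient is null, it gives convergence at rate $k$ to a limit described as being of $\chi^2$ type.

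Several works on the underlying empirical process go further. Bücher et al. (2014) obtain weak convergence in a topology that needs no differentiability, so removing this assumption from the Gaussian limit is not in itself new. Bücher et al. (2026) prove finite-sample linearizations, uniformly on sets where $\ell$ is smooth, with a remainder of order at best $k^{-1/4}$ on the $\sqrt k$ scale. Following Draisma et al. (2004), Lalancette et al. (2021) show that the effective sample size under asymptotic independence is the number of *joint* exceedances. Their limit theorems concern bivariate margins, under the model of Ledford and Tawn (1997) with a rate condition, when this number diverges.

Our main goal is one finite-sample theorem that covers positive and null coefficients, in any dimension, with no assumption on the copula. The remainder in its linearization is proportional to one plus the expected number $m_n$ of joint exceedances. This is small enough to give a normal approximation at the parametric rate $k^{-1/2}$ for positive coefficients and $m_n^{-1/2}$ for null ones, under the non-degeneracy conditions of Section 4. The same jackknife interval serves in both cases. We also show that the $\chi^2$-type limit is in fact deterministic, and we find the laws that replace it. To our knowledge, none of these results was available for these coefficients.

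There is one price. The input measure, which the user chooses, must have densities of bounded variation, whereas Mercadier and Roustant (2019) only ask for continuity. Moreover, without a second-order condition, the centering is necessarily the pre-asymptotic coefficient.

Section 2 recalls the coefficients and examines the known null limit. Section 3 states the main theorem, and Section 4 derives the asymptotic distributions. Section 5 shows that the rate is sharp. Concluding remarks follow, and all proofs are gathered at the end.

## 2 Background on the tail superset importance coefficients

### 2.1 An integral form

Let $d\ge2$ and let $\mu=\mu_1\otimes\dots\otimes\mu_d$ have continuous margins with support $[0,1]$. We write $\mu_t(x)=\mu_t([0,x])$ for $x\in[0,\infty]$. For $\varphi\in L^2(\mu)$, let $D_J(\varphi)$ be the variance of the term indexed by $J$ in its Hoeffding–Sobol decomposition, and let $D_I^{\rm super}=\sum_{J\supseteq I}D_J$. The dependograph uses $D^{\rm super}_I(\ell)$ for pairs $I$.

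Fix a non-empty $I\subseteq\{1,\dots,d\}$. The symbol $\mathcal D$ stands for either $D_I^{\rm super}$ or $D_I$. For $t\in I$, set $b_t=1-\mu_t$. For $t\notin I$, set $b_t=1$ in the first case and $b_t=\mu_t$ in the second. Define on $[0,\infty]^d\times[0,\infty]^d$

$$K(x,y)=\prod_{t=1}^d\mu_t(x_t\wedge y_t)\,b_t(x_t\vee y_t).\tag{1}$$

This kernel is continuous and takes values in $[0,1]$. It is positive exactly on $B_0\times B_0$, where

$$B_0=(0,1)^I\times(0,\infty]^{I^c}\ \subset\ B=\{x\in[0,\infty]^d:x_t\le2\text{ for all }t\in I\}.$$

Put $H(u)=\{x:x_t\le u_t\text{ for some }t\}$, and let $\kappa$ be a measure with $\kappa(H(\mathbf 1))<\infty$. On $[0,1]^d$, the function $\kappa(H(\cdot))$ is a constant minus a mixture of the products $\prod_t\mathbf 1\{u_t<x_t\}$. Decomposing these products as in Mercadier and Roustant (2019; Lemma 2) gives

$$\mathcal D\big(\kappa(H(\cdot))\big)=\iint K\,d\kappa\,d\kappa.\tag{2}$$

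See also Mercadier and Ressel (2021).

### 2.2 Empirical and pre-asymptotic versions

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of a vector $\mathbf X$ with continuous margins $F_t$, and let $1\le k\le n$. Put $Y^{(t)}=(n/k)\{1-F_t(X^{(t)})\}$, and define $\mathbf Y_s$ from $\mathbf X_s$ in the same way. Let $\nu_n$ be $n/k$ times the law of $\mathbf Y$, and set

$$\ell_n=\nu_n(H(\cdot)),\qquad \mathcal D_n=\mathcal D(\ell_n),\qquad m_n=n\,\mathbb P(\mathbf Y\in B).$$

We call $\mathcal D_n$ the *pre-asymptotic coefficient*. The number $m_n\le 2k$ is the expected number of observations whose components in $I$ all exceed their quantile of order $1-2k/n$.

Let $k\tilde R_s^{(t)}$ be the rank of $X_s^{(t)}$ counted from the top. Applying $\mathcal D$ to the estimator $\hat\ell_{k,n}$ of Huang (1992) gives the statistic of Mercadier and Roustant (2019; Theorem 2):

$$\hat{\mathcal D}=\frac1{k^2}\sum_{s,s'=1}^nK(\tilde R_s,\tilde R_{s'}).\tag{3}$$

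A sequence $k$ is *intermediate* if $k\to\infty$ and $k=o(n)$.

$(H_1)$ **The first-order condition.** For every $u\in[0,\infty)^d$, the quantity $z\,\mathbb P\{1-F_t(X^{(t)})\le u_t/z\text{ for some }t\}$ has a limit $\ell(u)$ as $z\to\infty$.

Under $(H_1)$, $\ell=\nu(H(\cdot))$ for a measure $\nu$ on $[0,\infty]^d\setminus\{\boldsymbol\infty\}$. Its margins on $[0,\infty)$ are the Lebesgue measure, and $\nu(c\,\cdot)=c\,\nu(\cdot)$ for $c>0$. For intermediate $k$, $\nu_n\to\nu$ vaguely (see Einmahl et al., 2012). By (2) and homogeneity,

$$\mathcal D(\ell)>0\iff\nu(B)>0\iff\nu\{x:x_t<\infty\text{ for all }t\in I\}>0.\tag{4}$$

The extremal coefficient is $\theta_I=\ell(\sum_{t\in I}\mathbf e_t)$. For a pair, (4) means that $\theta_I<2$.

### 2.3 The known limit of a null coefficient

Mercadier and Roustant (2019; Lemma 1) work under assumptions which ensure that $\sqrt k(\ell_n-\ell)$ converges uniformly on $[0,1]^d$ to a bias function, denoted here by $\ell^*$. They also ensure that $\sqrt k(\hat\ell_{k,n}-\ell)$ converges to $Z_\ell+\ell^*$, where

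$$Z_\ell(u)=W_\ell(u)-\sum_tW_\ell(u_t\mathbf e_t)\,\partial_t\ell(u)$$

and $W_\ell$ is centered Gaussian with covariance $\nu(H(u)\cap H(u'))$. When $\mathcal D(\ell)=0$, they deduce that $k\hat{\mathcal D}\to\mathcal D(Z_\ell+\ell^*)$ in distribution. This convergence holds, but its limit is not random.

**Proposition 1** *In this setting, if $\mathcal D(\ell)=0$, then $\mathcal D(Z_\ell+\ell^*)=\mathcal D(\ell^*)$ almost surely.*

The fluctuations of an estimated null edge therefore take place on a smaller scale.

## 3 A finite-sample normal approximation

### 3.1 The influence function

$(H'_\mu)$ **The input measure.** Each $\mu_t$ has support $[0,1]$ and a density $f_t$ of bounded variation.

We take $f_t$ right-continuous on $[0,\infty)$ and zero on $[1,\infty)$. Let $\gamma_t=|df_t|$ be its variation measure on $(0,1]$, let $\Lambda_t$ be the mass of $\gamma_t$, and put $\Lambda=\sum_t\Lambda_t$. Then $1\le\sup f_t\le\Lambda_t$. The uniform measure has $\Lambda=d$. Triangular laws, truncated normal laws and Beta laws with both parameters at least one are also allowed.

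Let $K^{(-t)}$ be the product (1) without its factor $t$. The right derivative of $K$ in $x_t$ is

$$\partial_tK(x,y)=K^{(-t)}(x,y)\times\begin{cases}f_t(x_t)\,b_t(y_t)&\text{if }x_t<y_t,\\ \mu_t(y_t)\,b_t'(x_t)&\text{if }x_t\ge y_t.\end{cases}\tag{5}$$

It is bounded by $\Lambda_t$, and it vanishes outside $B\times B$ and whenever $x_t\ge1$. For a measure $\kappa$ that is finite on $B$, define

$$g_\kappa(x)=\int K(x,y)\,\kappa(dy),\qquad h_{\kappa,t}(u)=\iint\mathbf 1\{u\le x_t\}\,\partial_tK(x,y)\,\kappa(dx)\kappa(dy),$$

and $\psi_\kappa(x)=g_\kappa(x)+\sum_th_{\kappa,t}(x_t)$. The functions $h_{\kappa,t}$ account for the use of ranks. Set

$$L_n=\frac2k\sum_{s=1}^n\big\{\psi_{\nu_n}(\mathbf Y_s)-\mathbb E\psi_{\nu_n}(\mathbf Y)\big\},\qquad\sigma_n^2=\operatorname{var}(L_n).$$

Finally, let $\hat{\mathcal D}_{(s)}$ be (3) computed without observation $s$, with the same $k$. The jackknife variance is

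$$\hat\sigma_n^2=\sum_{s=1}^n\Big(\hat{\mathcal D}_{(s)}-\frac1n\sum_{r=1}^n\hat{\mathcal D}_{(r)}\Big)^2.$$

### 3.2 The main result

Let $\Phi$ be the standard normal distribution function.

**Theorem 1** *There is an absolute constant $C$ with the following property. Assume $(H'_\mu)$, let $n\ge3$ and $1\le k\le n$, and let $\mathbf X$ have any distribution with continuous margins. Then*

$$\big\|\hat{\mathcal D}-\mathcal D_n-L_n\big\|_2\le C\,\frac{\Lambda^2(1+m_n)}{k^2}.\tag{6}$$

*If $\sigma_n>0$, put $\varepsilon_n=\Lambda^2(1+m_n)/(k^2\sigma_n)$. Then, for every real $x$,*

$$\big|\mathbb P(\hat{\mathcal D}-\mathcal D_n\le x\sigma_n)-\Phi(x)\big|\le C\varepsilon_n,\tag{7}$$

$$\big|\mathbb P(\hat{\mathcal D}-\mathcal D_n\le x\hat\sigma_n)-\Phi(x)\big|\le C(1+|x|)\,\varepsilon_n.\tag{8}$$

Not even $(H_1)$ is assumed, and the copula and the dimension may depend on $n$. For fixed $x>0$, the interval $\hat{\mathcal D}\pm x\hat\sigma_n$ contains $\mathcal D_n$ with probability $2\Phi(x)-1+O(\varepsilon_n)$. Its computation does not require knowing whether the edge is null. It remains to evaluate $\varepsilon_n$.

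## 4 Asymptotic distribution

From now on, $d$, $I$ and $\mu$ are fixed.

### 4.1 Positive coefficients

**Theorem 2** *Assume $(H'_\mu)$ and $(H_1)$, and let $k$ be any intermediate sequence.*

*(a) We have $k\sigma_n^2\to\sigma^2(\ell):=4\int\psi_\nu^2\,d\nu$ and $\sqrt k(\hat{\mathcal D}-\mathcal D_n)\xrightarrow{d}\mathcal N(0,\sigma^2(\ell))$.*

*(b) Suppose that $f_t(0)>0$ for all $t$, that $\mathcal D(\ell)>0$ and that $\theta_I>1$. Then $\sigma^2(\ell)>0$, so that (7) and (8) hold with $\varepsilon_n=O(k^{-1/2})$.*

If $\sqrt k(\ell_n-\ell)$ converges uniformly, then $\sqrt k(\mathcal D_n-\mathcal D(\ell))$ converges, because $\mathcal D$ is a continuous quadratic form. Under $(H'_\mu)$, part (a) thus contains the Gaussian limit of Mercadier and Roustant (2019).

Part (b) is needed because the rank correction can cancel the whole variance. Pinelis (2007) studies the analogous question for Kendall's and Spearman's coefficients. With uniform inputs, (b) covers every edge with $1<\theta_I<2$, whatever the other components do. The condition $\theta_I>1$ cannot be dropped. Indeed, if $\nu$ is carried by the diagonal, then $\sum_th_{\nu,t}(r)=-g_\nu(r\mathbf 1)$, so that $\sigma^2(\ell)=0$.

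### 4.2 Null coefficients

Under $(H_1)$ and for intermediate $k$, $m_n/k\to\nu(B)$. By (4), a null coefficient corresponds to $m_n=o(k)$. Suppose that $m_n>0$, and let $\pi_n$ be the law of $\mathbf Y$ given $\mathbf Y\in B$. Then $\mathcal D_n=(m_n/k)^2\iint K\,d\pi_nd\pi_n$.

$(H_3)$ **The non-concentration condition.** $\liminf_n\iint K\,d\pi_n\,d\pi_n>0$.

Since $B$ is compact, this says that every weak limit point of $\pi_n$ charges $B_0$. It holds under hidden regular variation when the limit measure charges $B_0$, but it requires neither convergence of $\pi_n$ nor any rate.

**Theorem 3** *Assume $(H'_\mu)$, $k\to\infty$ and $0<m_n=o(k)$. The law of $\mathbf X$ may depend on $n$.*

*(a) If $(H_3)$ holds and $m_n\to\infty$, then $\sigma_n\asymp m_n^{3/2}/k^2$, $\varepsilon_n\asymp m_n^{-1/2}$, and $\hat{\mathcal D}/\mathcal D_n\to1$ in probability. If moreover $\pi_n\to\pi$ weakly, then*

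$$\frac{k^2}{m_n^{3/2}}(\hat{\mathcal D}-\mathcal D_n)\xrightarrow{d}\mathcal N\Big(0,\,4\int g_\pi^2\,d\pi\Big).$$

*(b) If $m_n\to m_\infty<\infty$ and $\pi_n\to\pi$ weakly, then*

$$k^2\hat{\mathcal D}\xrightarrow{d}\sum_{i,j=1}^{N_\infty}K(V_i,V_j),$$

*where $N_\infty$ is Poisson with mean $m_\infty$, the $V_i$ have law $\pi$, and all these variables are independent.*

*(c) Under $(H_3)$, some deterministic affine normalization of $\hat{\mathcal D}$ converges to $\mathcal N(0,1)$ if and only if $m_n\to\infty$.*

In case (a), an estimated null edge is dominated by its bias $\mathcal D_n\asymp(m_n/k)^2$. For $d=2$, and under the additional conditions of Lalancette et al. (2021), the Gaussian limit in (a) could also be derived from their functional limit theorem.

## 5 Illustration under independence

**Proposition 2** *Assume $(H'_\mu)$. Let $\mathbf X$ have independent components, and let $|I|\ge2$, $k=o(n)$ and $m_n=n(2k/n)^{|I|}\to\infty$. Then*

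$$\sup_x\big|\mathbb P(\hat{\mathcal D}-\mathcal D_n\le x\sigma_n)-\Phi(x)\big|\asymp m_n^{-1/2}\asymp\varepsilon_n.$$

The order in (7) therefore cannot be improved.

Take for instance $d=2$, $I=\{1,2\}$, uniform inputs and intermediate $k$. Then $\pi_n$ is eventually uniform on $[0,2]^2$, and $g_\pi(x)=x_1(1-x_1)x_2(1-x_2)/16$ on the unit square. Theorem 3 shows that

$$\frac{60\,n^{3/2}}{k}\Big(\hat{\mathcal D}-\frac{k^2}{144\,n^2}\Big)\xrightarrow{d}\mathcal N(0,1)\quad\text{if and only if}\quad k/\sqrt n\to\infty.$$

When $k/\sqrt n$ converges, the Poisson limit applies instead.

## Concluding remarks and perspectives

Under $(H'_\mu)$, a single inequality describes the estimated edges of the dependograph, with the number of joint exceedances as the effective sample size.

Theorem 1 is informative when $k^2\sigma_n$ is large compared with $\Lambda^2(1+m_n)$. We have not determined the limit law when $\sigma^2(\ell)=0<\mathcal D(\ell)$. Nor have we done so when $m_n\to\infty$ and $(H_3)$ fails, as happens if the joint exceedances of $I$ push another component much further into its tail. Correcting the bias $\mathcal D_n-\mathcal D(\ell)$ is a separate problem, which needs second-order information.

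## Proofs

**Proof of Proposition 1.**
By (4), $\nu=\sum_{i\in I}\nu^{(i)}$, where $\nu^{(i)}$ is the restriction of $\nu$ to the set on which $i$ is the first index of $I$ with $x_i=\infty$. Each function $\ell^{(i)}=\nu^{(i)}(H(\cdot))$ is convex and free of $u_i$. Likewise, we may write $W_\ell=\sum_iW^{(i)}$, with independent centered Gaussian processes of covariance $\nu^{(i)}(H(u)\cap H(u'))$, and $W^{(i)}$ is free of $u_i$. Using right derivatives,

$$Z_\ell(u)=\sum_{i\in I}\Big\{W^{(i)}(u)-\sum_{t\ne i}W_\ell(u_t\mathbf e_t)\,\partial_t\ell^{(i)}(u)\Big\}.$$

The $i$th bracket does not depend on $u_i$. Hence all Hoeffding–Sobol terms of $Z_\ell$ indexed by supersets of $I$ vanish. ∎

**Notation for the proof of Theorem 1.**
The letters $C,c$ denote positive absolute constants. Ties have probability zero and are ignored. Put

$$m=m_n,\quad\lambda=k\nu_n,\quad\Theta=k^2\mathcal D_n,\quad\sigma=k^2\sigma_n,\quad M=\Lambda^2(1+m).$$

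The margins of $\lambda$ have density $k$ on $[0,n/k]$, and $\lambda(B)=m\le\min(2k,n)$.

Let $z(x,y)\in[0,2]^{2d}$ have the coordinates $x_t\wedge y_t\wedge2$ and $(x_t\vee y_t)\wedge2$, for $t=1,\dots,d$. To a coordinate $j$ we attach its component $t(j)$, and the function $\beta_j=\mu_{t(j)}$ for a minimum or $\beta_j=b_{t(j)}$ for a maximum. We abbreviate $\Lambda_{t(j)}$ and $\gamma_{t(j)}$ to $\Lambda_j$ and $\gamma_j$. With $Q(z)=\prod_j\beta_j(z_j)$, we have $K(x,y)=Q(z(x,y))$.

For a finite set $\omega\subset[0,n/k]^d$, define

$$G_t^\omega(u)=\frac1k\#\{x\in\omega:x_t\le u\},\qquad G^\omega(z)=\big(G^\omega_{t(j)}(z_j)\big)_j,\qquad T(\omega)=\sum_{x,y\in\omega\cap B}Q\big(G^\omega(z(x,y))\big).$$

Write $\omega_r=\{\mathbf Y_1,\dots,\mathbf Y_r\}$ and $T=T(\omega_n)$. Let $A=\{\min_tG_t^{\omega_n}(2)\le1\}$ if $2k<n$, and $A=\emptyset$ otherwise. The functions $\beta_j$ are constant on $[1,\infty)$, and Chernoff's bound applies to $kG_t^{\omega_n}(2)$. Therefore

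$$k^2\hat{\mathcal D}=T\ \text{ and }\ k^2\hat{\mathcal D}_{(s)}=T(\omega_n\setminus\{\mathbf Y_s\})\ \text{ outside }A,\qquad\mathbb P(A)\le de^{-k/4}.\tag{9}$$

The letter $N$ denotes the number of points in $B$ of the sample under consideration. It is binomial, and $\|N\|_8\le C(1+m)$.

Put $\rho(v)=\sum_t\Lambda_t\mathbf 1\{v_t\le2\}$. Then $\mathbf 1_B\le\rho\le\Lambda$ and $\|\rho\|_{L^2(\lambda)}\le\Lambda\sqrt{2k}$. Adding a point $v$ to $\omega$ shifts $G^\omega(z)$ by $e(v)/k$, where $e_j(v)=\mathbf 1\{v_{t(j)}\le z_j\}$. For $z\in[0,2]^{2d}$, we have $\sum_j\Lambda_je_j(v)\le2\rho(v)$.

Let $Q_j$ be the right partial derivative of $Q$. Then $|Q_j|\le\Lambda_j$, and

$$Q(z+\delta)-Q(z)=\sum_j\delta_j\int_0^1Q_j(z+\tau\delta)\,d\tau,\tag{10}$$

$$|Q_j(z+\delta)-Q_j(z)|\le\Lambda_j\sum_i\Lambda_i|\delta_i|+\mathbf 1\{\delta_j\ne0\}\,\gamma_j\big([z_j-|\delta_j|,z_j+|\delta_j|]\big).\tag{11}$$

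Finally, set $\chi=2k\psi_{\nu_n}$. By (5) and symmetry in $(x,y)$, writing $z=z(x,y)$,

$$\chi(v)=2\int K(v,y)\,\lambda(dy)+\frac1k\iint_{B^2}\sum_je_j(v)\,Q_j(z)\,\lambda(dx)\lambda(dy).\tag{12}$$

The two terms are bounded in absolute value by $2m\mathbf 1_B(v)$ and $2\rho(v)m^2/k$. In particular,

$$\|\chi\|_\infty\le6\Lambda m,\qquad\sigma\le\|\chi\|_{L^2(\lambda)}\le C\Lambda m^{3/2}.\tag{13}$$

Two lemmas come first. The first one explains why the copula need not be smooth: the irregularities of $Q$ are averaged out by the uniform margins.

**Lemma 1** *Let $z\in[0,2\wedge(n/k)]^{2d}$ and $n-3\le n'\le n$. Suppose that each $k\hat z_j$ is a binomial $(n',kz_j/n)$ variable plus a constant in $[0,3]$. Put $\Upsilon_j(z)=\int\{1+k(u-z_j)^2\}^{-1}\gamma_j(du)$. Then*

$$\mathbb E|Q(\hat z)-Q(z)|\le C\Lambda/\sqrt k,\tag{14}$$

$$\mathbb E|Q_j(\hat z)-Q_j(z)|\le C\{\Lambda_j\Lambda/\sqrt k+\Upsilon_j(z)\},\tag{15}$$

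$$|\mathbb EQ(\hat z)-Q(z)|\le C\Big\{\Lambda^2/k+k^{-1/2}\sum_j\Upsilon_j(z)\Big\}.\tag{16}$$

*Moreover,*

$$\iint_{B^2}\Upsilon_j(z(x,y))\,\lambda(dx)\lambda(dy)\le C\Lambda_jm\sqrt k.\tag{17}$$

**Proof of Lemma 1.**
The vector $\delta=\hat z-z$ satisfies $|\mathbb E\delta_j|\le3/k$ and $\mathbb E\delta_j^4\le C/k^2$. Markov's inequality gives, for $r\ge0$,

$$\mathbb P(|\delta_j|\ge r)+\sqrt k\,\mathbb E\big[|\delta_j|\mathbf 1\{|\delta_j|\ge r\}\big]\le\frac C{1+kr^2}.$$

Inequality (14) follows from (10). Inequality (15) follows from (11), Fubini's theorem and the last display with $r=|u-z_j|$. For (16), subtract $\sum_j\delta_jQ_j(z)$ from (10). This term has a mean of at most $6\Lambda/k$ in absolute value. By (11), what remains is bounded by

$$\Big(\sum_i\Lambda_i|\delta_i|\Big)^2+\sum_j\int|\delta_j|\,\mathbf 1\{|\delta_j|\ge|u-z_j|\}\,\gamma_j(du),$$

and we take expectations.

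For (17), note that $z_j(x,y)\in\{x_t,y_t,2\}$ with $t=t(j)$, and that $u\le1$. Thus

$$\frac1{1+k(u-z_j)^2}\le\frac1{1+k(u-x_t)^2}+\frac1{1+k(u-y_t)^2}+\frac1k.$$

The margins of $\lambda$ have density at most $k$, so the integral over $B^2$ is at most $Cm\sqrt k+m^2/k\le Cm\sqrt k$. It remains to integrate with respect to $\gamma_j$. ∎

**Lemma 2** *Put $\nabla_vT(\omega)=T(\omega\cup\{v\})-T(\omega)$ and $\xi(v)=\mathbb E\nabla_vT(\omega_{n-1})$. Then*

*(a) $|\mathbb ET-\Theta|\le CM$;*

*(b) $\|\xi-\chi\|_{L^2(\lambda)}\le CM$;*

*(c) $\iint\mathbb E\{\nabla_v\nabla_{v'}T(\omega_{n-2})\}^2\,\lambda(dv)\lambda(dv')\le CM^2$.*

**Proof of Lemma 2.**
Conditionally on the one or two sample points $x,y$ that index a term of $T$, the vector $\hat z=G^\omega(z(x,y))$ has the form required in Lemma 1. This remains true when a fixed point is added to the sample.

(a) Separating the diagonal terms,

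$$\mathbb ET=\int_B\mathbb EQ(\hat z(x,x))\,\lambda(dx)+\frac{n-1}n\iint_{B^2}\mathbb EQ(\hat z(x,y))\,\lambda(dx)\lambda(dy).$$

Apply (14) to the first integral and (16) to the second. Since $\Theta/n\le m^2/k$,

$$\Big|\mathbb ET-\Theta-\int K(x,x)\,\lambda(dx)\Big|\le C\Big\{\frac{\Lambda m}{\sqrt k}+\frac{\Lambda^2m^2}k+\frac1{\sqrt k}\sum_j\iint_{B^2}\Upsilon_j\,d\lambda\,d\lambda\Big\}.\tag{18}$$

We conclude with (17), $m\le2k$ and $\int K(x,x)\,\lambda(dx)\le m$.

(b) We split $\nabla_vT(\omega_{n-1})$ according to the pairs involved. The new pair $(v,v)$ contributes at most $\mathbf 1_B(v)$. By (14), the new pairs $(v,y)$ and $(y,v)$ have a total mean within $C\mathbf 1_B(v)(1+\Lambda m/\sqrt k)$ of the first term of (12). By (10), the old diagonal pairs change the mean by at most $2\rho(v)m/k$. Again by (10), the old off-diagonal pairs change it by

$$\frac{(n-1)(n-2)}{n^2k}\iint_{B^2}\sum_je_j(v)\int_0^1\mathbb EQ_j\big(\hat z+\tau e(v)/k\big)\,d\tau\,\lambda(dx)\lambda(dy).$$

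Replacing the prefactor by $1/k$ costs at most $C\rho(v)m/k$. By (15) and (17), replacing the expectation by $Q_j(z)$ costs at most

$$\frac Ck\sum_j\mathbf 1\{v_{t(j)}\le2\}\,\Lambda_j\Big(\frac{\Lambda m^2}{\sqrt k}+m\sqrt k\Big)\le C\rho(v)\frac{\Lambda m}{\sqrt k}.$$

What is left is the second term of (12). Hence $|\xi-\chi|\le C(\mathbf 1_B+\rho\Lambda m/\sqrt k)$, whose norm in $L^2(\lambda)$ is at most $C(\sqrt m+\Lambda^2m)$.

(c) Write $\omega=\omega_{n-2}$. Norms are taken in $L^2(\mathbb P\otimes\lambda\otimes\lambda)$, and we use $1+m\le3k$ repeatedly.

The pairs $(v,v')$ and $(v',v)$ contribute at most $2\mathbf 1_B(v)\mathbf 1_B(v')$, whose norm is $2m$. By (10), the pairs that contain $v$ but not $v'$ contribute at most $2\mathbf 1_B(v)(1+2N)\rho(v')/k$, whose norm is at most $C\Lambda(1+m)$. The same holds with $v$ and $v'$ exchanged.

Consider now a pair $x,y\in\omega\cap B$, and put $\hat z=G^\omega(z(x,y))$. By (10) and (11), its second difference is bounded by

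$$\frac{4\rho(v)\rho(v')}{k^2}+\frac1k\sum_j\mathbf 1\{v_{t(j)}\le2,\ v'_{t(j)}\le2\}\,\gamma_j\big([\hat z_j-1/k,\hat z_j+2/k]\big).\tag{19}$$

Summed over the $N^2$ pairs, the first term has norm at most $C\Lambda^2(1+m)^2/k\le CM$.

For the second term, fix $j$ and put $t=t(j)$. If $z_j<2$, then $k\hat z_j$ is the rank of $x_t$ or $y_t$ in $\omega$. Each integer is thus attained by at most $2N$ pairs. Each real number lies in at most four of the intervals $[(r-1)/k,(r+2)/k]$, $r\in\mathbb N$. The $\gamma_j$-masses of these pairs therefore sum to at most $8N\Lambda_j$.

The case $z_j=2$ only occurs if $2k<n$, and then $\hat z_j=G_t^\omega(2)$. The $\gamma_j$-masses of these pairs sum to at most $N^2\Lambda_j\mathbf 1_{A_t}$, where $A_t=\{G_t^\omega(2)\le1+1/k\}$. Since $kG_t^\omega(2)$ is binomial $(n-2,2k/n)$, we have $\mathbb P(A_t)\le Ce^{-ck}$. Hence $\|N^2\mathbf 1_{A_t}\|_2\le\|N\|_8^2\,\mathbb P(A_t)^{1/4}\le C(1+m)$.

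Finally, each indicator in (19) has norm at most $2k$. The second term, summed over all pairs, has norm at most $C\Lambda(1+m)$. ∎

**Proof of Theorem 1.**
Controlling a symmetric statistic through its second differences goes back to Efron and Stein (1981) and van Zwet (1984). Let $\mathbb E_s$ denote integration over $\mathbf Y_s$. For a function $U$ of the sample, with Hoeffding decomposition $U=\sum_{S\subseteq\{1,\dots,n\}}U_S$, define the norm

$$\|U\|_*^2=\mathbb EU^2+\sum_s\mathbb E(U-\mathbb E_sU)^2=\sum_S(1+|S|)\,\mathbb EU_S^2.$$

Put $\zeta_s=\chi(\mathbf Y_s)-\mathbb E\chi(\mathbf Y)$, so that $\sum_s\zeta_s=k^2L_n$, and let $\Delta=T-\Theta-\sum_s\zeta_s$.

*Linearization.* The constant term of $\Delta$ is $\mathbb ET-\Theta$. Its first-order terms are the centered variables $(\xi-\chi)(\mathbf Y_s)$, and its other terms are those of $T$. The orthogonal projection $(\mathrm{Id}-\mathbb E_s)(\mathrm{Id}-\mathbb E_{s'})$ has the same effect on $T$ as on the second difference of $T$ in $\mathbf Y_s,\mathbf Y_{s'}$. By Lemma 2(c),

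$$\sum_S|S|(|S|-1)\,\mathbb ET_S^2=\sum_{s\ne s'}\mathbb E\{(\mathrm{Id}-\mathbb E_s)(\mathrm{Id}-\mathbb E_{s'})T\}^2\le CM^2.$$

Together with Lemma 2(a) and (b), this yields

$$\|\Delta\|_*\le CM.\tag{20}$$

Since $\hat{\mathcal D}\le1$ and $T\le N^2$, (9) gives $\|k^2\hat{\mathcal D}-T\|_2\le Ck^2\,\mathbb P(A)^{1/4}\le Cd^{1/4}$. This proves (6).

*Normal approximation.* Let $W=\sum_s\zeta_s/\sigma$, a sum of independent centered variables with total variance one. Theorem 2.1 of Chen and Shao (2007) states that, if $U^{(s)}$ is a function of the observations other than $\mathbf Y_s$, then

$$\sup_x|\mathbb P(W+U\le x)-\Phi(x)|\le6.1\sum_s\mathbb E\Big|\frac{\zeta_s}\sigma\Big|^3+\mathbb E|WU|+\sum_s\mathbb E\Big|\frac{\zeta_s}\sigma(U-U^{(s)})\Big|.$$

Take $U^{(s)}=\mathbb E_sU$. By (13) and the Cauchy–Schwarz inequality,

$$\sup_x|\mathbb P(W+U\le x)-\Phi(x)|\le C(\varepsilon_n+\|U\|_*).\tag{21}$$

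The same bound holds for $\mathbb P(W+U<x)$. Furthermore, (13) gives $\varepsilon_n=M/\sigma\ge cd/\sqrt k$, so that $\mathbb P(A)\le C\varepsilon_n$. Choosing $U=\Delta/\sigma$ proves (7).

*Studentization.* As is usual for studentized statistics (see Leung et al., 2023), we move the variance estimator into the remainder. For a vector $a$, let $|a|_0$ be its Euclidean distance to the constant vectors. Put $\nabla_s=T-T(\omega_n\setminus\{\mathbf Y_s\})$ and $\hat\sigma=|(\nabla_s)_s|_0$. Outside $A$, $\hat\sigma=k^2\hat\sigma_n$. We claim that

$$\|\hat\sigma-\sigma\|_*\le CM.\tag{22}$$

Granting this, (8) follows from (21) with $U=\{\Delta-x(\hat\sigma-\sigma)\}/\sigma$.

The conditional mean of $\nabla_s$ given $\mathbf Y_s$ is $\xi(\mathbf Y_s)$. The Efron–Stein inequality, applied conditionally, and Lemma 2(c) give $\sum_s\mathbb E\{\nabla_s-\xi(\mathbf Y_s)\}^2\le CM^2$. With Lemma 2(b), we get $\|\hat\sigma-|\zeta|_0\|_2\le CM$.

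Next, $|\zeta|_0$ differs from the Euclidean norm $|\zeta|$ by at most $n^{-1/2}|\sum_s\zeta_s|$, whose second moment is $\mathbb E\zeta_1^2\le CM^2$. Also,

$$\mathbb E(|\zeta|-\sigma)^2\le\sigma^{-2}\operatorname{var}(|\zeta|^2)\le\|\zeta_1\|_\infty^2\le CM^2.$$

Hence $\|\hat\sigma-\sigma\|_2\le CM$.

It remains to bound $\sum_i\mathbb E(\hat\sigma-\mathbb E_i\hat\sigma)^2$. Let $\hat\sigma^{(i)}$ be $\hat\sigma$ computed from the sample without $\mathbf Y_i$. Since it does not depend on $\mathbf Y_i$, it is enough to bound $\sum_i\mathbb E(\hat\sigma-\hat\sigma^{(i)})^2$. Put $\tilde\sigma_i=|(\nabla_s)_{s\ne i}|_0$. The vectors that define $\tilde\sigma_i$ and $\hat\sigma^{(i)}$ differ by second differences of $T$, so Lemma 2(c) gives $\sum_i\mathbb E(\tilde\sigma_i-\hat\sigma^{(i)})^2\le CM^2$.

With $\bar\nabla$ the average of the $\nabla_s$, we have $\hat\sigma^2-\tilde\sigma_i^2=\frac n{n-1}(\nabla_i-\bar\nabla)^2$. Therefore, if $\hat\sigma>0$,

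$$\sum_i(\hat\sigma-\tilde\sigma_i)^2\le\frac4{\hat\sigma^2}\sum_i(\nabla_i-\bar\nabla)^4\le16\max_i\nabla_i^2,$$

and the left side vanishes if $\hat\sigma=0$. By (10), $\max_i|\nabla_i|\le2N+2\Lambda N^2/k$, whose $L^2$ norm is at most $CM$. This proves (22). ∎

**Proof of Theorem 2.**
(a) The restrictions of $\nu_n$ to $B$ and to $H(2\cdot\mathbf 1)$ converge weakly, because the boundaries of these sets are $\nu$-null. By uniform continuity of $K$, $g_{\nu_n}\to g_\nu$ uniformly.

The integrand defining $h_{\kappa,t}(u)$ is bounded. It is continuous unless $x_t=y_t\le1$ or $x_t$ belongs to a countable subset of $[0,\infty)$, and these exceptions are $\nu\otimes\nu$-null. Thus $h_{\nu_n,t}\to h_{\nu,t}$ pointwise. These functions are $2\Lambda_t$-Lipschitz and vanish on $[1,\infty]$, so the convergence is uniform.

Hence $\psi_{\nu_n}\to\psi_\nu$ uniformly. All these functions are continuous and vanish outside $H(\mathbf 1)$. It follows that

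$$k\sigma_n^2=4\int\psi_{\nu_n}^2\,d\nu_n-\frac{4k}n\Big(\int\psi_{\nu_n}\,d\nu_n\Big)^2\to\sigma^2(\ell).$$

If $\sigma^2(\ell)>0$, then $\varepsilon_n=O(k^{-1/2})$ and (7) gives the limit. Otherwise the limit follows from (6).

(b) Assume that $\sigma^2(\ell)=0$. We show that $\theta_I=1$ by examining $\psi_\nu$ near the origin. By homogeneity, there is a finite measure $\Sigma$ on $\{w\in[1,\infty]^d:\min_tw_t=1\}$ such that

$$\nu=\int\Sigma(dw)\int_0^\infty\delta_{rw}\,dr,\qquad\int w_t^{-1}\,\Sigma(dw)=1\quad\text{for all }t.$$

Put $S(w)=\{t:w_t<\infty\}$ and $P_t(u)=h_{\nu,t}(0)-h_{\nu,t}(u)$. By continuity, for $\Sigma$-almost every $w$, $\psi_\nu(rw)=0$ for all $r>0$. Letting $r\to0$ shows that $\sum_{t\in S(w)}h_{\nu,t}(0)=0$. Consequently,

$$g_\nu(rw)=\sum_{t\in S(w)}P_t(rw_t)\qquad\text{for all }r>0.\tag{23}$$

We have $P_t(u)=\iint\mathbf 1\{x_t<u\}\,\partial_tK\,d\nu\,d\nu$. By (5) and the symmetry of $K^{(-t)}$, the region $\{x_t<u,\,y_t<u\}$ contributes

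$$\iint\mathbf 1\{x_t<y_t<u\}\,\big\{f_t(x_t)b_t(y_t)+\mu_t(x_t)b_t'(y_t)\big\}\,K^{(-t)}\,d\nu\,d\nu.$$

The factor in braces is non-negative if $t\notin I$. If $t\in I$, it tends to $f_t(0)>0$ as $u\to0$, uniformly on the region. Thus, for small $u$,

$$P_t(u)\ge\iint\mathbf 1\{x_t<u\le y_t\}\,f_t(x_t)\,b_t(y_t)\,K^{(-t)}(x,y)\,\nu(dx)\nu(dy)\ge0.\tag{24}$$

By (4), there are sets $S\supseteq I$ with $\Sigma\{S(w)=S\}>0$. Let $p$ be their smallest cardinality, and let $J$ be the union of those of cardinality $p$. Let $E$ be the set of $w$ such that $S(w)$ is one of these sets of cardinality $p$. For $w\in E$ with $S(w)=S$, define

$$\Gamma(w)=\prod_{t\in S}w_t\ \times\int\prod_{t\in S}f_t(0)\,b_t(y_t)\prod_{t\notin S}\mu_t(y_t)\,\nu(dy).$$

This is finite, and it is positive because $\nu(B_0)>0$. Set $\Gamma=0$ outside $E$. By dominated convergence, $r^{-p}g_\nu(rw)\to\Gamma(w)$ as $r\to0$, for almost every $w$.

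Put $\eta_t=\liminf_{u\to0}u^{-p}P_t(u)$, which is non-negative by (24). From (23),

$$\Gamma(w)\ge\sum_{t\in S(w)}\eta_tw_t^p\qquad\Sigma\text{-almost everywhere.}\tag{25}$$

In particular, each $\eta_t$ is finite. In (24), keep only the points $x=urw$ with $w\in E$ and $0<r<1/w_t$. Fatou's lemma gives

$$\eta_t\ge\int_{E\cap\{w_t<\infty\}}\int_0^{1/w_t}r^{p-1}\,\frac{\Gamma(w)}{w_t}\,dr\,\Sigma(dw)=\frac1p\int_E\Gamma(w)\,w_t^{-p-1}\,\Sigma(dw).\tag{26}$$

Hence $\eta_t>0$ for $t\in J$. By (25), almost every $w$ with a finite coordinate in $J$ then belongs to $E$. So $\int_Ew_t^{-1}\,d\Sigma=1$ for $t\in J$.

Put $v_t=\eta_t^{1/p}w_t$ for $t\in J$. Multiplying (26) by $p\,\eta_t^{-1-1/p}$ and using (25), we obtain

$$p\int_Ev_t^{-1}\,d\Sigma\ge\int_Ev_t^{-p-1}\sum_{t'\in S(w)}v_{t'}^p\,d\Sigma.$$

Sum over $t\in J$. Since $|S(w)|=p$ on $E$, the result can be written as

$$\int_E\ \sum_{t,t'\in S(w)}\big(v_t^p-v_{t'}^p\big)\big(v_{t'}^{-p-1}-v_t^{-p-1}\big)\,d\Sigma\le0.$$

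Every summand is non-negative, and it vanishes only if $v_t=v_{t'}$. So for $i,j\in I$, we have $v_i=v_j$ almost everywhere on $E$, while $w_i=w_j=\infty$ almost everywhere outside $E$. Thus $w_i$ is a constant multiple of $w_j$, and the marginal constraints force this constant to be one. It follows that $\theta_I=\int\max_{i\in I}w_i^{-1}\,d\Sigma=1$. ∎

**Proof of Theorem 3.**
(a) The first term of (12) equals $2mg_{\pi_n}$. The second has $L^2(\lambda)$ norm $O(m^2/\sqrt k)=o(m^{3/2})$. Since $m/n\to0$,

$$\sigma^2/m^3=4\int g_{\pi_n}^2\,d\pi_n+o(1).$$

The integral lies between $(\iint K\,d\pi_nd\pi_n)^2$ and $1$. By $(H_3)$, $\sigma\asymp m^{3/2}$ and $\Theta\asymp m^2$. If $\pi_n\to\pi$, the integral converges to $\int g_\pi^2\,d\pi$, by uniform continuity of $K$. All the claims now follow from Theorem 1.

(b) By (14),

$$\mathbb E\Big|T-\sum_{s,s'}K(\mathbf Y_s,\mathbf Y_{s'})\Big|\le C\Lambda\,\frac{m+m^2}{\sqrt k}\to0.$$

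The number of points in $B$ is binomial $(n,m/n)$. Given this number, the points are independent with law $\pi_n$. We conclude by continuity of $K$ and (9).

(c) Sufficiency follows from (a) and (7). If $m$ is bounded along a subsequence, then $\mathbb P(\hat{\mathcal D}=0)\ge(1-m/n)^n-\mathbb P(A)$ stays away from zero along it. Every affine normalization keeps an atom of at least this mass, which excludes a continuous limit. ∎

**Proof of Proposition 2.**
Constants may now depend on $d$ and $\mu$. We have $m=o(k)$, and $\pi_n$ converges to the uniform law $\pi$ on $[0,2]^I\times\{\infty\}^{I^c}$. Theorems 1 and 3(a) give the upper bound and $\varepsilon_n\asymp m^{-1/2}$.

The margins of $\lambda$ restricted to $B$ have densities at most $m$. The proof of (17) then gives the better bound $Cm^2/\sqrt k$. By (18),

$$\mathbb E\Delta=m\int K(x,x)\,\pi(dx)+o(m).$$

For large $n$, the variable $U=\Delta/\sigma$ therefore satisfies $\mathbb EU\ge c_1\varepsilon_n$ with $c_1>0$, and $\|U\|_2\le C\varepsilon_n$ by (20).

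For $R\geq1$, let $\varphi(x)=R\arctan(x/R)$. Then $|\varphi'(x)-1|\le|x|/R$ and $|\varphi'''|\le2/R^2$. The first bound gives

$$\mathbb E\varphi(W+U)-\mathbb E\varphi(W)\ge\mathbb EU-\frac1R\,\mathbb E\big[|U|(|W|+|U|)\big]\ge(c_1-C/R)\,\varepsilon_n.$$

The second bound, Lindeberg's replacement argument and (13) give $|\mathbb E\varphi(W)-\int\varphi\,d\Phi|\le C\varepsilon_n/R^2$. For a large fixed $R$, we obtain

$$\mathbb E\varphi(W+U)-\int\varphi\,d\Phi\ge c_1\varepsilon_n/2.$$

The total variation of $\varphi$ is less than $4R$. Integration by parts shows that the Kolmogorov distance between $W+U$ and $\mathcal N(0,1)$ is at least $c_1\varepsilon_n/(8R)$. Since $\mathbb P(A)=o(\varepsilon_n)$, (9) completes the proof. ∎
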